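\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\xb}{\bm x}
\newcommand{\Xb}{\bm X}
\newcommand{\betab}{\bm\beta}
\newcommand{\fP}{f_{\mathrm P}}
\newcommand{\fNB}{f_{\mathrm{NB}}}
\newcommand{\calP}{\mathcal P}
\newcommand{\df}{\mathrm{df}}
\newcommand{\ICL}{\mathrm{ICL}}
\newcommand{\KB}{\widehat K_{\mathrm{BIC}}}
\newcommand{\KI}{\widehat K_{\mathrm{ICL}}}

\title{The number of clusters created by ignoring overdispersion in cluster-weighted models with mixed-type covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
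A Poisson cluster-weighted model can absorb within-cluster overdispersion only by adding components. We determine how many it adds when the data follow a zero-inflated negative binomial cluster-weighted model. One explicit formula gives the order selected by the Bayesian information criterion up to a constant factor, with no upper limit on the candidate orders. The rate does not involve the dispersion parameters and is governed by the types of the covariates. It is $\log n$ with categorical covariates, $(\log n)^{1/2}\exp\{\sigma\sqrt{(\log n)/2}\}$ with Gaussian covariates, and $n^{\{b/2+o(1)\}/\log\log n}$ once a count covariate has a positive coefficient. Here $\sigma$ is the largest within-cluster standard deviation of the Gaussian part of the log mean, and $b$ is the largest coefficient of a count covariate. In the last two cases, the selected order is roughly the square root of the largest observed count. The order selected by the integrated completed likelihood stays bounded as $n$ grows, but becomes arbitrarily large when the scale of the counts increases.
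\end{abstract}

\section{Introduction}

Numbers of doctor visits, accidents, and insurance claims are often analyzed with mixtures of count regressions, and the fitted components are then read as subpopulations. Cluster-weighted models (CWMs) give each component a covariate distribution as well as a regression \citep{Gershenfeld,Ingrassia}. Zero-inflated versions with Poisson responses have been developed by \citet{Pocuca} and \citet{Olobatuyi}.

\citet{Park} recently introduced a zero-inflated negative binomial CWM (ZINBCWM) with Gaussian, count, and categorical covariates, and compared it with its Poisson counterpart (ZIPCWM). Their motivation is that a Poisson model may spend components on overdispersion, and their simulations indicate that this matters. In one mildly overdispersed design, the mean adjusted Rand index of the ZIPCWM chosen by the Bayesian information criterion (BIC) falls from $0.85$ to $0.76$ when the sample size doubles. Under the integrated completed likelihood (ICL) it stays at $0.90$. This raises a quantitative question. How many clusters does ignoring overdispersion create, and which features of the model determine that number?

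Existing theory does not answer this question. Consistency theorems for BIC assume a finite mixture from the fitted family \citep{Keribin,Gassiat}. Otherwise the estimated order can diverge, under both penalized likelihood \citep{Leroux} and Bayesian inference \citep{Cai}, but these results give no rate. The misspecification theory of \citet{Nguyen} and the analysis of an ICL-type criterion by \citet{Baudry} concern a bounded range of orders. The closest quantitative results have no covariates. In that setting, the nonparametric maximum likelihood estimator of a Poisson mixture has $O(\log n)$ atoms when the mixing distribution has exponential tails \citep{Simar,Polyanskiy}, which also bounds the order chosen by BIC. For Gaussian location mixtures, \citet{Ma} find the number of components needed for a given approximation error.

We determine the order selected by ordinary BIC, up to a constant factor, when the ZIPCWM is fitted to data from any ZINBCWM. The logarithmic rate fails as soon as a conditional mean is unbounded. The selected order then exceeds every power of $\log n$, however small the overdispersion, and the three covariate types produce three different rates. The reason is that a Poisson distribution with mean $\lambda$ has width $\sqrt\lambda$, whereas a negative binomial distribution has width proportional to $\lambda$. The number of components is therefore set by the small fraction of observations with the largest means. We also show that stronger penalties do not stop the divergence, whereas the entropy term of ICL does.

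Section~\ref{sec:background} describes the models and criteria. Section~\ref{sec:main} gives the results, and Section~\ref{sec:discussion} discusses their interpretation and limits. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Zero-inflated cluster-weighted models}

Let $\fP(y;s)=e^{-s}s^y/y!$, where $\fP(\cdot\,;0)=\delta_0$ is the point mass at zero. For a finite measure $G$ on $[0,\infty)$, put $f_G(y)=\int\fP(y;s)\,dG(s)$. The negative binomial distribution with mean $\lambda$ and dispersion $\alpha>0$ is
\[
 \fNB(y;\lambda,\alpha)=\E\,\fP(y;\lambda U),
\]
where the multiplier $U$ has a gamma distribution with mean one and variance $\alpha$.

The covariate vector $\xb$ consists of a continuous block $\bm q$, a count block $\bm d$, and a categorical block $\bm w$, not all of which need be present. Within component $k$, the covariate density $g_k$ is the product of a $N(\bm\mu_k,\bm\Sigma_k)$ density for $\bm q$, Poisson mass functions with means $\nu_{kj}$ for the $d_j$, and one mass function for each categorical variable. With $\tilde{\bm w}$ the vector of dummy variables and $\tilde\xb=(1,\bm q^\top,\bm d^\top,\tilde{\bm w}^\top)^\top$, the conditional mean is given by
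\[
 \log\lambda_k(\xb)=\tilde\xb^\top\betab_k
 =\beta_{k0}+\bm q^\top\betab_{k,Q}+\bm d^\top\betab_{k,D}
  +\tilde{\bm w}^\top\betab_{k,W}.
\]
The ZINBCWM and ZIPCWM of \citet{Park} are, respectively,
\begin{align}
 p_0(y,\xb)&=\pi_1g_1(\xb)\delta_0(y)
  +\sum_{k=2}^{K_0}\pi_kg_k(\xb)\fNB\{y;\lambda_k(\xb),\alpha_k\},
 \label{eq:true}\\
 p(y,\xb)&=\pi'_1g'_1(\xb)\delta_0(y)
  +\sum_{k=2}^{K}\pi'_kg'_k(\xb)\fP\{y;\lambda'_k(\xb)\}.
 \label{eq:fit}
\end{align}
Primes mark the fitted model, in which every count component has its own covariate parameters, intercept, and slopes. Integrals over $(y,\xb)$ use Lebesgue and counting measures, and $h^2(p,p_0)=\int(\sqrt p-\sqrt{p_0})^2$.

\subsection{Model-selection criteria}

Let $\ell(p)=\sum_{i=1}^n\log p(V_i)$, where $V_i=(Y_i,\Xb_i)$. Let $\calP_K$ be the class of fitted densities~\eqref{eq:fit}, and let $\widehat p_K\in\calP_K$ be any fit with $\ell(\widehat p_K)\ge\sup_{\calP_K}\ell-1$. The number of free parameters satisfies $K\le\df(K)\le CK$. The criteria of \citet{Schwarz} and \citet{Biernacki}, in the form used by \citet{Park}, are
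\[
 \mathrm{BIC}(K)=-2\ell(\widehat p_K)+\df(K)\log n,\qquad
 \ICL(K)=\mathrm{BIC}(K)-2\sum_{i,k}\widehat z_{ik}\log\widehat z_{ik},
\]
where the $\widehat z_{ik}$ are the fitted posterior membership probabilities. We write $\KB$ and $\KI$ for any minimizers over all $K\ge2$.

\section{Poisson modeling of overdispersed clusters}\label{sec:main}

\subsection{Problem formulation}

\noindent\textbf{Assumptions.}
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item The observations are independent with density~\eqref{eq:true}, where $K_0\ge2$, $\pi_k>0$, and $\alpha_k>0$.
\item In $\calP_K$, the covariate parameters and slopes of each component range over fixed compact sets that contain the true values. On these sets, covariance matrices are positive definite, and Poisson means and category probabilities are positive. Intercepts are unrestricted, and mixing proportions range over the closed simplex.
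\end{enumerate}

The classes $\calP_K$ are thus nested, and all covariate densities are bounded by a constant $M\ge1$. No separation or identifiability condition is imposed. The letters $c$ and $C$ denote positive constants that may depend on the true model and the sets in (A2), and may change between occurrences. We write $\Pr_k$ and $\E_k$ for probability and expectation within true component $k$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

For $k\ge2$, let $\sigma_k^2=\betab_{k,Q}^\top\bm\Sigma_k\betab_{k,Q}$, and let $b_{kj}$ be the positive part of the $j$th entry of $\betab_{k,D}$. Absent blocks contribute zero. Define
\[
 \Lambda_k(t)=\frac{\sigma_k^2t^2}{2}+\sum_j\nu_{kj}(e^{b_{kj}t}-1),
 \qquad \Lambda(t)=\max_{2\le k\le K_0}\Lambda_k(t).
\]
The rate that governs the selected order is
\begin{equation}\label{eq:kappa}
 \kappa(m)=\min_{t\ge1}\;t\exp\left\{\frac{\log m+\Lambda(t)}{2t+1}\right\},
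 \qquad m\ge1.
\end{equation}

The function $\Lambda_k$ is the cumulant generating function, within component $k$, of
\[
 \zeta_k=(\bm Q-\bm\mu_k)^\top\betab_{k,Q}+\sum_jb_{kj}D_j,
\]
where $\bm Q$ and $D_j$ are the continuous and count covariates. Since $\log\lambda_k(\Xb)\le\zeta_k+C$,
\begin{equation}\label{eq:moment}
 \E_k\lambda_k(\Xb)^t\le e^{\Lambda(t)+Ct},\qquad t\ge1.
\end{equation}
Taking $t$ fixed but arbitrarily large in~\eqref{eq:kappa} shows that $\kappa(m)=m^{o(1)}$. Hence any minimizer $t=t(m)$ tends to infinity. With $\kappa=\kappa(m)$, it satisfies $t\le\kappa$ and
\begin{equation}\label{eq:balance}
 e^{\Lambda(t)}(t/\kappa)^{2t}=\frac{\kappa}{tm}.
\end{equation}

\subsection{Approximation by Poisson components}

Replacing the gamma multiplier of a component by a discrete one produces Poisson components that differ only in their intercepts. The same discrete multiplier must serve at every covariate value, so we need an error bound for all means at once. We use local moment matching, as do \citet{Zhang} and \citet{Ma} for Gaussian mixtures and \citet{Shen} for Poisson mixtures.

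\begin{lemma}\label{lem:upper}
For every $\alpha>0$, real $t\ge1$, and integer $J\ge1$, there is a probability measure $G$ on $(0,\infty)$, supported on at most $18tJ$ points, such that for all $\lambda>0$,
\[
 \sum_y\left|\fNB(y;\lambda,\alpha)-\int\fP(y;\lambda u)\,dG(u)\right|
 \le2^{2+1/\alpha}\left(\frac{22\alpha\lambda}{J^2}\right)^t.
\]
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

The converse starts from the idea of \citet{Ma} that trigonometric moment matrices of finite mixtures have low rank. A CWM poses two further difficulties. Other clusters may dominate at the same covariate value, and the loss of even a power of $K$ in the bound would alter the final rate. The next lemma allows an arbitrary contribution $G'$ from the other clusters, locates the error among large responses, and loses no such factor.

\begin{lemma}\label{lem:lower}
Fix $\alpha,\lambda_0>0$. Let $G$ and $G'$ be finite positive measures on $[0,\infty)$, with $G$ supported on at most $K$ points. For all $\lambda\ge\lambda_0$ and $a\ge1$,
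\[
 \sum_{y\ge a\lambda}\bigl|\fNB(y;\lambda,\alpha)+f_{G'}(y)-f_G(y)\bigr|
 \ge\exp\{-C(a+K/\sqrt\lambda)\},
\]
where $C$ depends only on $\alpha$ and $\lambda_0$.
\end{lemma}

\begin{proof}
See Appendix~B.
\end{proof}

To apply Lemma~\ref{lem:lower}, we need to know how often the covariates produce a large mean.

\begin{lemma}\label{lem:tail}
Suppose that $\Lambda\not\equiv0$. Let $t$ be a minimizer in~\eqref{eq:kappa}, and put $\kappa=\kappa(m)$. For large $m$, we have $c\log\log m\le t\le C\log\kappa$. Moreover, there are a component $k\ge2$ and a constant $C_0$ such that, for every fixed $A>0$ and all large $m$,
\[
 {\Pr}_k\{\lambda_k(\Xb)\ge\lambda_*\}\ge\frac\kappa m\,e^{(3A/4-C_0)t},
 \qquad \lambda_*=e^{-A-C_0}(\kappa/t)^2.
\]
\end{lemma}

\begin{proof}
The difference of two functions $\Lambda_k$ is a linear combination of $1$, $t^2$, and exponentials, so its sign is eventually constant. Thus $\Lambda=\Lambda_k$ on a half-line for some $k$, and $\Lambda''\ge c>0$ there. For large $m$, the first-order condition in~\eqref{eq:kappa} reads
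\begin{equation}\label{eq:foc}
 \Lambda'(t)=2\log(\kappa/t)-2-1/t.
\end{equation}
Since $ct\le\Lambda'(t)\le e^{Ct}$ and $\log(\kappa/t)\ge(\log m)/(2t+1)$, the bounds on $t$ follow.

For large $\tau$, tilt $\Pr_k$ by $e^{\tau\zeta_k-\Lambda(\tau)}$. The Gaussian term of $\zeta_k$ becomes $N(\sigma_k^2\tau,\sigma_k^2)$, and the $D_j$ become Poisson with means $\nu_{kj}e^{b_{kj}\tau}$. They remain independent. A Poisson variable with mean $\mu$ equals $\lfloor\mu\rfloor$ with probability at least $c/\sqrt{1+\mu}$. The event $|\zeta_k-\Lambda'(\tau)|\le C$ therefore has tilted probability at least $e^{-C\tau}$. Independently of $\zeta_k$, all count covariates with negative coefficients vanish with a fixed positive probability, and then $\log\lambda_k\ge\zeta_k-C$. Undoing the tilt gives
\begin{equation}\label{eq:tilt}
 {\Pr}_k\{\log\lambda_k\ge\Lambda'(\tau)-C\}
 \ge\exp\{\Lambda(\tau)-\tau\Lambda'(\tau)-C\tau\}.
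\end{equation}
Choose $\tau$ with $\Lambda'(\tau)=\Lambda'(t)-A$. Then $t-A/c\le\tau\le t$, so $\tau\ge3t/4$ for large $m$. By~\eqref{eq:balance} and~\eqref{eq:foc},
\[
 \Lambda(\tau)-\tau\Lambda'(\tau)
 =\Lambda(t)-t\Lambda'(t)+\int_\tau^tz\Lambda''(z)\,dz
 \ge\log\frac{\kappa}{tm}+2t+1+\frac{3At}4.
\]
Substitution in~\eqref{eq:tilt} proves the last assertion.
\end{proof}

\subsection{Selection by BIC}

It remains to control overfitting. A direct covering argument bounds the gain in log-likelihood by $CK\log n$, which the BIC penalty need not dominate. Part (a) below improves this to $o(K\log n)$, uniformly in $K$.

\begin{lemma}\label{lem:lr}
Under (A1)--(A2), there is a deterministic sequence $N=n^{o(1)}$ such that, with high probability, the following hold simultaneously for all $K\ge2$ and $p\in\calP_K$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\ell(p)-\ell(p_0)\le CK\log N$;
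\item $\ell(p)-\ell(p_0)\le-nh^2(p,p_0)+C\min(K,N)\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~C.
\end{proof}

Together, the four lemmas determine the order selected by BIC and by a wide range of stronger penalties.

\begin{theorem}\label{thm:bic}
Under (A1)--(A2), there are constants $0<c<C<\infty$ such that
\[
 \Pr\{c\,\kappa(n)\le\KB\le C\kappa(n)\}\longrightarrow1.
\]
More generally, fix $\gamma<1$ and let $\log n\le a_n\le n^\gamma$ for large $n$. The same conclusion holds for any minimizer of $-2\ell(\widehat p_K)+\df(K)a_n$ over $K\ge2$, with $\kappa(n)$ replaced by $\kappa(n\log n/a_n)$ and constants that may depend on $\gamma$.
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

Evaluating $\kappa$ separates the three types of covariates. Put $\sigma=\max_k\sigma_k$ and $b=\max_{k,j}b_{kj}$, with $b=0$ if there is no count covariate. We write $\asymp$ when the ratio of the two sides lies between positive constants, with high probability if it is random.

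\begin{corollary}\label{cor:types}
Suppose that (A1)--(A2) hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $b=0$ and $\sigma=0$, then $\KB\asymp\log n$.
\item If $b=0$ and $\sigma>0$, then $\KB\asymp\sqrt{\log n}\,\exp\bigl\{\sigma\sqrt{(\log n)/2}\bigr\}$.
\item If $b>0$, then $\log\KB=\{b/2+o_P(1)\}\log n/\log\log n$.
\end{enumerate}
In cases \textup{(ii)} and \textup{(iii)}, $\KB=(\max_{i\le n}Y_i)^{1/2+o_P(1)}$.
\end{corollary}

\begin{proof}
Write $L=\log n$ and $\kappa=\kappa(n)$. In case (i), $\Lambda\equiv0$. The choice $t=L$ gives $\kappa\le CL$, and $e^x\ge x$ gives $\kappa\ge L/3$.

In case (ii), the exponent in~\eqref{eq:kappa} equals
\[
 \frac{L+\sigma^2/8}{2t+1}+\frac{\sigma^2(2t+1)}8-\frac{\sigma^2}4.
\]
Its minimum is $\sigma\sqrt{L/2}+O(1)$ and is attained at $t\asymp\sqrt L$, which gives the upper bound. A minimizer in~\eqref{eq:kappa} then satisfies $L/(2t+1)\le\log\kappa\le C\sqrt L$. Thus $t\ge c\sqrt L$, which gives the lower bound.

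In case (iii), $\Lambda(t)\asymp e^{bt}$ for large $t$. The choice $t=b^{-1}\log(L/\log L)$ gives $\log\kappa\le\{b/2+o(1)\}L/\log L$. A minimizer therefore satisfies $\Lambda(t)/(2t+1)\le L$, so $t\le\{1+o(1)\}b^{-1}\log L$. Now use $\log\kappa\ge L/(2t+1)$.

For the last assertion, apply Lemma~\ref{lem:tail} with $m=n$ and $A=2C_0$. By the Paley--Zygmund inequality, a negative binomial variable with mean at least one and dispersion $\alpha_k$ exceeds half its mean with probability at least $c$. Hence $n\Pr(Y\ge\lambda_*/2)\ge c\kappa\to\infty$, and $\max_iY_i\ge c(\kappa/t)^2$ with high probability. Conversely, the $t$th moment of a Poisson variable with mean $s$ is at most $\{C(s+t)\}^t$, and $\E U^t\le(Ct)^t$. Together with~\eqref{eq:moment}, these give
\begin{equation}\label{eq:ymoment}
 \E Y^t\le(Ct)^te^{\Lambda(t)},\qquad t\ge1.
\end{equation}
By~\eqref{eq:balance} and Markov's inequality, $n\Pr(Y>\kappa^{2+1/t})\le(C/t)^t\to0$. Since $t\to\infty$ and $t\le C\log\kappa$, we conclude that $\max_iY_i=\kappa^{2+o_P(1)}$.
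\end{proof}

\subsection{Selection by ICL}

An accurate Poisson approximation of a negative binomial cluster must have heavily overlapping components, and ICL charges for overlap at every observation. This keeps the selected order bounded, although not necessarily close to $K_0$.

\begin{theorem}\label{thm:icl}
Suppose that (A1)--(A2) hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a finite constant $\overline K$ such that $\Pr(\KI\le\overline K)\to1$.
\item Multiply all true means $\lambda_k$ by an integer exposure $T$. There is a constant $c>0$, not depending on $T$, such that for every sufficiently large fixed $T$,
\[
 \Pr\bigl(\KI\ge c\sqrt{T/\log T}\bigr)\longrightarrow1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~E.
\end{proof}

\section{Discussion}\label{sec:discussion}

Under overdispersion, the number of Poisson clusters reported by BIC measures the upper tail of the conditional mean. The dispersions, mixing proportions, intercepts, and categorical effects enter only the constants. Continuous covariates act through the variance of their joint contribution to the log mean. Count covariates act asymmetrically. A negative coefficient leaves the rate unchanged, whereas one positive coefficient eventually outweighs all Gaussian effects.

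The overdispersed simulation designs of \citet{Park} have $b=0.2$ and fall under case (iii) of Corollary~\ref{cor:types}. Theorems~\ref{thm:bic} and~\ref{thm:icl} agree qualitatively with the contrast between BIC and ICL found there. They are asymptotic statements with unspecified constants, however, and do not predict the selected order at a particular sample size. They also concern global likelihood maximization under (A2), which an EM algorithm need not achieve.

Two questions remain open. The first is whether $\KB/\kappa(n)$ converges. The second is the exact dependence of $\KI$ on the exposure, for which we have proved only a lower bound.

\section*{Appendix A: Proof of Lemma~\ref{lem:upper}}

Put $l=\lceil t\rceil$ and $\theta=\alpha\lambda$. Let $G_0$ be the gamma distribution with shape $1/\alpha$ and rate one. Then $\fNB(y;\lambda,\alpha)=\int\fP(y;\theta u)\,dG_0(u)$ and $\int e^{u/2}dG_0=2^{1/\alpha}$. We discretize $G_0$ in a way that does not depend on $\theta$. Multiplying the atoms by $\alpha$ then gives $G$.

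Let $j_0=\lceil4\log J\rceil+1$. Divide $[0,l)$ at the points $l(i/J)^2$, $0<i<J$. For $1\le j<j_0$, divide $[jl,(j+1)l)$ into $\lceil Je^{-j/4}\rceil$ equal cells. Keep $[j_0l,\infty)$ as one cell. There are at most $5J+j_0\le9J$ cells. If $u$ lies in a cell with left endpoint $a>0$, then
\begin{equation}\label{eq:cell}
 \frac{(u-a)^2}{a}\le\frac{16l}{J^2}e^{u/(2l)}.
\end{equation}
Indeed, the left side is at most $9l/J^2$ in $[0,l)$ and at most $le^{j/2}/J^2$ in $[jl,(j+1)l)$. In the last cell, the inequality $x^2\le16e^{x/2}$ for $x\ge0$ bounds it by $16le^{u/(2l)}e^{-j_0/2}$.

On each cell, replace $G_0$ by its $l$-point Gauss quadrature rule. This rule has positive weights and interior nodes, is exact for polynomials of degree below $2l$, and underestimates the integral of every monic polynomial of degree $2l$. The result is a probability measure with at most $9Jl\le18tJ$ atoms.

The derivatives of the Poisson mass function satisfy
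\begin{equation}\label{eq:deriv}
 \sum_y|\partial_s^j\fP(y;s)|\le\min\bigl\{2^j,\sqrt{j!/s^j}\bigr\}.
\end{equation}
The first bound follows from $\partial_s\fP(y;s)=\fP(y-1;s)-\fP(y;s)$. For the second, differentiate $\sum_y\fP(y;s+x)\fP(y;s+x')/\fP(y;s)=e^{xx'/s}$ at $x=x'=0$, $j$ times in each variable, and apply the Cauchy--Schwarz inequality.

On the first cell $[0,l/J^2)$, expand $u\mapsto\fP(\cdot\,;\theta u)$ at zero to degree $l-1$. By the first bound in~\eqref{eq:deriv}, the $\ell^1$ quadrature error is at most $2(2\theta l/J^2)^l/l!\le2(2e\theta/J^2)^l$. On any other cell, expand at $a$ to degree $2l-1$. By the second bound and~\eqref{eq:cell}, the error is at most
\[
 \frac{2\theta^l}{\sqrt{(2l)!}}\int_{\text{cell}}\frac{(u-a)^{2l}}{a^l}\,dG_0(u)
 \le2\left(\frac{8e\theta}{J^2}\right)^l\int_{\text{cell}}e^{u/2}\,dG_0(u),
\]
where we used $(2l)!\ge(2l/e)^{2l}$. The total error is thus at most $2^{2+1/\alpha}(22\theta/J^2)^l$. If $22\theta\le J^2$, we may replace $l$ by $t$. Otherwise the assertion is trivial, because its left side is at most two. \qed

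\section*{Appendix B: Proof of Lemma~\ref{lem:lower}}

We construct a bounded function of $y$ whose Poisson expectation is nonnegative and vanishes at the support points of $G$. Replacing $K$ by $K+\lceil\sqrt\lambda\rceil$ changes only the constant, so assume $K\ge\sqrt\lambda$. Put
\[
 \eta=\tfrac14\sqrt{\lambda_0/\lambda}\le\tfrac14,\qquad
 \omega=\frac{\eta}{2K},\qquad
 \bm e(s)=(e^{ij\omega s})_{j=0}^{2K-1}\in\mathbb C^{2K}.
\]
Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $\bm e(s/2)$, $s\in\operatorname{supp}G$. Define
\[
 R(s)=\frac{|\Pi\bm e(s)|^2}{2K}=\sum_{|j|<2K}r_je^{ij\omega s}.
\]
Then $0\le R\le1$, and $R(s/2)=0$ on the support of $G$. The mean of $R$ over a period is $\operatorname{tr}\Pi/(2K)\ge1/2$.

Set $z(\tau)=1-4\eta^2+i\tau$ and $\varphi(y)=\sum_jr_jz(j\omega)^y$, which is real. The Poisson generating function gives
\begin{equation}\label{eq:transform}
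 \sum_y\varphi(y)\fP(y;s)=e^{-4\eta^2s}R(s).
\end{equation}
We claim that $|\varphi|\le5$. For $|\tau|\le2\eta$, we have $|z|^2\le1-3\eta^2$ and $|1-z|\le3\eta$. Consequently,
\[
 \left|\frac{d}{d\tau}\{z^ye^{-iy\tau}\}\right|
 =y|z|^{y-1}|1-z|\le\frac{|1-z|}{1-|z|}\le\frac2\eta.
\]
Let $\chi$ equal one on $[-\eta,\eta]$, vanish outside $[-2\eta,2\eta]$, and be linear in between. Then $F(\tau)=\chi(\tau)z(\tau)^ye^{-iy\tau}$ satisfies $|F|\le1$ and $|F'|\le3/\eta$ almost everywhere. Write $F(\tau)=\int e^{i\tau s}\psi(s)\,ds$. The Cauchy--Schwarz inequality and Plancherel's identity give
\[
 \|\psi\|_1^2\le\int\frac{ds}{1+\eta^2s^2}\cdot
 \frac1{2\pi}\int(|F|^2+\eta^2|F'|^2)\,d\tau
 \le\frac\pi\eta\cdot\frac{40\eta}{2\pi}=20.
\]
Since $|j\omega|\le\eta$, we have $\varphi(y)=\sum_jr_je^{ij\omega y}F(j\omega)=\int R(y+s)\psi(s)\,ds$, and the claim follows.

We localize $\varphi$ by thinning. For $Y'\sim\mathrm{Binomial}(y,1/2)$, let
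\[
 \Psi(y)=\E\{\varphi(Y')\ind(y-Y'\ge a\lambda)\}.
\]
Then $|\Psi|\le5$, and $\Psi(y)=0$ for $y<a\lambda$. The two parts of a thinned Poisson variable are independent, so~\eqref{eq:transform} gives
\[
 H(s):=\sum_y\Psi(y)\fP(y;s)
 =e^{-2\eta^2s}R(s/2)\Pr\{\mathrm{Poisson}(s/2)\ge a\lambda\}.
\]
In particular, $\int H\,dG=0$ and $\int H\,dG'\ge0$. The sum in the lemma is therefore at least $\E H(\lambda U)/5$.

For $u\ge4a$, the Paley--Zygmund inequality gives $\Pr\{\mathrm{Poisson}(\lambda u/2)\ge a\lambda\}\ge c$. On the same range, the density of $U$ is at least $e^{-Cu}$, and $e^{-2\eta^2\lambda u}=e^{-\lambda_0u/8}$. The function $u\mapsto R(\lambda u/2)$ has period $P=32\pi K/\sqrt{\lambda_0\lambda}\ge c$. Integration over $[4a,4a+P]$ now gives
\[
 \E H(\lambda U)\ge c\,\frac P2\,e^{-C(4a+P)},
\]
which proves the lemma. \qed

\section*{Appendix C: Proof of Lemma~\ref{lem:lr}}

We embed all the fitted densities, up to a negligible error, in one linear space of dimension $n^{o(1)}$. We then combine a covering bound for polynomial images, of the kind studied by \citet{Kileel}, with the Hellinger-affinity and midpoint arguments described by \citet{Geer}.

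\paragraph{Covering.}
A normed space of dimension at most $N$ has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $\mathcal A$ be a subset of the ball of radius $R$, and let $0<\varepsilon\le R$. The coordinate grid of spacing $\varepsilon/N$ splits $\mathcal A$ into at most
\begin{equation}\label{eq:cover1}
 (CNR/\varepsilon)^N
\end{equation}
pieces of diameter at most $\varepsilon$. Suppose in addition that every element of $\mathcal A$ has the form $P_1(\bm a)/P_2(\bm a)$ with $\bm a\in\R^L$ and $P_2(\bm a)>0$. Here $P_1$ and $P_2$ are fixed polynomials of degree at most $N$, vector-valued and real-valued respectively. Then the number of pieces is at most
\begin{equation}\label{eq:cover2}
 (CN^3R/\varepsilon)^L.
\end{equation}
Indeed, the piece is determined by the signs of $r\le CN^2R/\varepsilon$ polynomials in $\bm a$, one for each grid hyperplane. By Warren's theorem, $r$ real polynomials of degree at most $N$ in $L$ variables realize at most $(8eNr)^L$ sign vectors in $\{-1,0,1\}^r$ \citep{Warren,Goldberg}.

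\paragraph{Polynomial approximation.}
All moments of $Y+|\tilde\Xb|$ are finite. We can therefore choose integers $B=n^{o(1)}$ with $B\ge\log n$ such that $S=\{(y,\xb):y+|\tilde\xb|\le B\}$ satisfies $n\Pr(V_1\notin S)\to0$. The set $S$ has measure at most $B^C$. The density of a fitted count component can be written as
\begin{equation}\label{eq:component}
 \frac{\exp\{\bm\theta^\top\bm T(\xb)+y\tilde\xb^\top\betab-e^{\tilde\xb^\top\betab}\}}
 {y!\prod_jd_j!},
\end{equation}
where $\bm T(\xb)$ lists the monomials of degree at most two in $\tilde\xb$, and $\bm\theta$ is bounded by (A2). On $S$, we have $|\tilde\xb^\top\betab-\beta_0|\le CB$. Clipping the intercept to $[-B^2,B^2]$ thus changes the component by at most $Ce^{-B^2/2}$ on $S$. With the same error, the structural-zero component may be replaced by a count component with intercept $-B^2$.

The parameters now lie in a box of fixed dimension whose sides are bounded, except for that of the intercept. On a complex neighborhood of the box of width $c/B$, we have $|\operatorname{Im}\tilde\xb^\top\betab|\le\pi/2$, so~\eqref{eq:component} is bounded by $e^{CB^3}$. This neighborhood contains a product of Bernstein ellipses with parameter $1+c/B^3$. The tensor Chebyshev coefficients of total degree $j$ are therefore at most $e^{CB^3}(1+c/B^3)^{-j}$ in absolute value. Truncation at degree $B^7$ in each variable leaves an error of at most $B^Ce^{CB^3-cB^4}$, uniformly on $S$.

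Both errors are $o(n^{-10})$. Let $\mathcal F$ be spanned by $1$, $p_0$, and the retained coefficients, viewed as functions on $S$. For a suitable integer $N=B^C$, we have $\dim\mathcal F\le N$. Mixing the truncated expansions and adding $n^{-10}/2$ assigns to each $p\in\calP_K$ a function $\bar p\in\mathcal F$ with
\[
 p<\bar p\le p+n^{-10}\quad\text{on }S.
\]
Moreover, $\bar p$ is the value of a fixed polynomial of degree at most $N$ in at most $CK$ real variables.

\paragraph{Proof of (b).}
Apply~\eqref{eq:cover1} and~\eqref{eq:cover2} to the functions $\bar p$, with the supremum norm, $R=2M$, and $\varepsilon=n^{-10}$. This gives at most $n^{C\min(K,N)}$ pieces, and one partition serves for all $K\ge N$. Adding $n^{-10}$ to one member of each piece gives functions $q$ such that every $p\in\calP_K$ satisfies $p\le q\le p+3n^{-10}$ on $S$ for some $q$. Apply Markov's inequality to $\prod_i\ind_S(V_i)\{q(V_i)/p_0(V_i)\}^{1/2}$ and take a union bound. With high probability, all $V_i$ lie in $S$ and, for all $K$ and all these $q$,
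\[
 \sum_i\log\frac{q(V_i)}{p_0(V_i)}
 \le2n\log\int_S\sqrt{qp_0}+C\min(K,N)\log n.
\]
Since $\int_S\sqrt{qp_0}\le1-h^2(p,p_0)/2+n^{-4}$, part (b) follows.

\paragraph{Proof of (a).}
Condition on all $V_i$ lying in $S$. They are then independent with density $p_S=p_0/\int_Sp_0$ on $S$, and expectations below refer to this density. Define
\[
 \mathcal E=\Bigl\{F/p_S:F\in\mathcal F,\ \int_SF=0\Bigr\},\qquad
 \mathcal C=\{f\in\mathcal E:f\ge-1\},
\]
and let $\Phi(f)=\sum_i\log\{1+f(V_i)/2\}$ for $f\in\mathcal C$. The function $f_p=\bar p/(p_S\int_S\bar p)-1$ belongs to $\mathcal C$. Because $1+x\le(1+x/2)^2$,
\begin{equation}\label{eq:midpoint}
 \ell(p)-\ell(p_0)\le2\Phi(f_p)+n\log\frac{\int_S\bar p}{\int_Sp_0}
 \le2\Phi(f_p)+o(1).
\end{equation}

Let $\rho(x)=\sqrt{1+x^2}-1$, which is convex and comparable to $\min(x^2,|x|)$. Give $\mathcal E$ the Orlicz norm $\|f\|=\inf\{a>0:n\E\rho(f/a)\le1\}$. Consider the random seminorm
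\[
 [f]=\Bigl|\sum_if(V_i)\Bigr|+\Bigl\{\sum_if(V_i)^2\Bigr\}^{1/2}.
\]
If $\|f\|=1$, then $n\E(f^2;|f|\le1)\le C$ and $n\E(|f|;|f|>1)\le C$. As $\E f=0$, splitting $f$ into these two parts shows that $\E[f]\le C$. Summing over an Auerbach basis and using Markov's inequality, we find that, with probability at least $1-C/N$, $[f]\le N^2\|f\|$ for all $f\in\mathcal E$.

For $x\ge-1$, the derivative of $\log(1+x/2)-x/2$ has absolute value at most $|x|/2$. On the preceding event, any $f,f'\in\mathcal C$ of norm at most $N^2$ therefore satisfy
\[
 |\Phi(f)-\Phi(f')|\le\tfrac12(1+[f]+[f'])\,[f-f']\le2N^6\|f-f'\|.
\]
We use the covering bounds with $R=N^2$ and $\varepsilon=N^{-6}/2$, so that $\Phi$ varies by at most one on each piece.

If $f\in\mathcal C$ and $\|f\|=N^2$, convexity gives $n\E\rho(f)\ge N^2$. Hence
\[
 \E e^{\Phi(f)/2}=\Bigl\{1-\tfrac12\E\bigl(\sqrt{1+f/2}-1\bigr)^2\Bigr\}^n\le e^{-cN^2}.
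\]
By~\eqref{eq:cover1}, these $f$ form at most $N^{CN}$ pieces. A union bound over one representative of each shows that, with high probability, $\Phi<0$ on all of them. Since $\mathcal C$ is convex, $\Phi$ is concave, and $\Phi(0)=0$, it follows that $\Phi(f)<0$ for all $f\in\mathcal C$ with $\|f\|\ge N^2$.

By~\eqref{eq:cover2}, the functions $f_p$ with $p\in\calP_K$ and $\|f_p\|\le N^2$ form at most $N^{C_1K}$ pieces for some constant $C_1$. Each representative has $\E e^{\Phi}=1$. With probability at least $1-\sum_{K\ge2}N^{-K}$, all representatives therefore satisfy $\Phi\le(C_1+1)K\log N$. Together with~\eqref{eq:midpoint}, this proves (a). \qed

\section*{Appendix D: Proof of Theorem~\ref{thm:bic}}

Let $\widehat K$ be the order selected with penalty $a_n$. Put $m=n\log n/a_n$, so that $n^{1-\gamma}\le m\le n$. Write $\kappa=\kappa(m)$, and let $t$ be a minimizer in~\eqref{eq:kappa}.

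\paragraph{A model of order $O(\kappa)$ with large likelihood.}
Apply Lemma~\ref{lem:upper} to each count component with $J=\lceil C_1\kappa/t\rceil$. Replacing the gamma multipliers in~\eqref{eq:true} by the resulting measures $G_k$ gives a ZIPCWM $p^\circ$ with $O(\kappa)$ components. By~\eqref{eq:moment} and~\eqref{eq:balance}, a large enough constant $C_1$ gives
\begin{equation}\label{eq:l1}
 \|p_0-p^\circ\|_1\le e^{\Lambda(t)+Ct}J^{-2t}\le\frac{\kappa}{tm}.
\end{equation}

We add a light grid to protect against very small values of $p^\circ$. Let $Z_i$ and $U_i$ be the latent label and multiplier of observation $i$, and put $\lambda_{(i)}=\lambda_{Z_i}(\Xb_i)$. For a structural zero, set $\lambda_{(i)}=0$ and $U_i=1$. Choose $C_2$ so that $\max_iU_i\le C_2\log n$ with high probability. Put $I=\lceil\kappa\rceil$ and $u_j=C_2(j/I)^2\log n$ for $j\ge1$. Define $p^*$ like $p^\circ$, but with
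\[
 (1-1/n)G_k+\frac1{nI}\sum_{j=1}^I\delta_{u_j}
\]
in place of $G_k$. Then $p^*\in\calP_{K^*}$ with $K^*\le C\kappa$, and $p^*\ge(1-1/n)p^\circ$.

Let $U_i'$ be the smallest $u_j\ge U_i$. Then $(U_i-U_i')^2/U_i'\le4C_2(\log n)/\kappa^2$. Each of the variables
\[
 \frac{p_0(V_i)}{g_{Z_i}(\Xb_i)\fP(Y_i;\lambda_{(i)}U_i)},\qquad
 \frac{\fP(Y_i;\lambda_{(i)}U_i)}{\fP(Y_i;\lambda_{(i)}U_i')}
 \exp\Bigl\{-\frac{\lambda_{(i)}(U_i-U_i')^2}{U_i'}\Bigr\}
\]
has expectation at most one. With high probability, all $2n$ of them are at most $n^2$, and every $U_i'$ is among $u_1,\ldots,u_I$. On that event, $p^*(V_i)\ge\pi_{Z_i}g_{Z_i}(\Xb_i)\fP(Y_i;\lambda_{(i)}U_i')/(nI)$, and so
\begin{equation}\label{eq:crude}
 \log\frac{p_0(V_i)}{p^*(V_i)}\le C\bigl(1+\lambda_{(i)}/\kappa^2\bigr)\log n,
 \qquad i=1,\ldots,n.
\end{equation}

The set $\mathcal D=\{p^\circ<p_0/2\}$ has probability at most $2\|p_0-p^\circ\|_1$. On $\mathcal D$, use~\eqref{eq:crude} and $x\le1+x^t$. Off $\mathcal D$, use $\log(p_0/p^\circ)\le2|p_0-p^\circ|/p_0$. With high probability,
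\[
 \ell(p_0)-\ell(p^*)\le2+2\sum_i\frac{|p_0-p^\circ|}{p_0}(V_i)
 +C\log n\sum_i\bigl\{\ind_{\mathcal D}(V_i)+(\lambda_{(i)}/\kappa^2)^t\bigr\}.
\]
By~\eqref{eq:moment} and~\eqref{eq:balance}, $\E(\lambda_{(i)}/\kappa^2)^t\le(C/t^2)^t\kappa/(tm)$. In view of~\eqref{eq:l1}, the right side thus has expectation at most $2+C\kappa a_n/t=o(\kappa a_n)$. Hence $\ell(p^*)\ge\ell(p_0)-\kappa a_n$ with high probability.

\paragraph{Upper bound.}
Comparing the criterion at $\widehat K$ and at $K^*$ gives, with high probability,
\[
 \widehat Ka_n\le2\{\ell(\widehat p_{\widehat K})-\ell(p_0)\}+C\kappa a_n.
\]
Since $\log N=o(a_n)$, Lemma~\ref{lem:lr}(a) yields $\widehat K\le C\kappa$. The same inequality and Lemma~\ref{lem:lr}(b) then give
\begin{equation}\label{eq:hell}
 h^2(\widehat p_{\widehat K},p_0)\le\frac{C\kappa a_n}{n}\le\frac{C\kappa\log m}{m}.
\end{equation}

\paragraph{Lower bound.}
For fixed $\xb$, $k\ge2$, and $p\in\calP_K$,
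\[
 \frac{p_0(y,\xb)-p(y,\xb)}{\pi_kg_k(\xb)}
 =\fNB\{y;\lambda_k(\xb),\alpha_k\}+f_{G'}(y)-f_G(y)
\]
for measures $G$ and $G'$ as in Lemma~\ref{lem:lower}. This holds whatever slopes and covariate distributions $p$ uses.

Suppose first that $\Lambda\equiv0$, so that $\kappa\le C\log m$. Choose $\lambda_0>0$ with $\Pr_2(\lambda_2\ge\lambda_0)\ge1/2$. Integrating Lemma~\ref{lem:lower} with $a=1$ gives $2h(p,p_0)\ge\|p-p_0\|_1\ge e^{-CK}$. By~\eqref{eq:hell}, $\widehat K\ge c\log m$, as required.

Suppose now that $\Lambda\not\equiv0$. Take $k$ and $\lambda_*$ from Lemma~\ref{lem:tail}, with $A$ to be chosen. The constants $C$ below do not depend on $A$. Since $t\le C\log\kappa$, we have $\lambda_*\ge1$ for large $m$. Let $p\in\calP_K$ with
\begin{equation}\label{eq:smallK}
 K\le t\sqrt{\lambda_*}=e^{-(A+C_0)/2}\kappa.
\end{equation}
Apply Lemma~\ref{lem:lower} with $\lambda_0=1$ and $a=t$ at every $\xb$ with $\lambda_k(\xb)\ge\lambda_*$. Integration over $\xb$ gives
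\[
 \Delta:=\int_{\{y\ge t\lambda_*\}}|p-p_0|
 \ge\pi_k\,{\Pr}_k(\lambda_k\ge\lambda_*)\,e^{-Ct}
 \ge\frac\kappa m\,e^{(3A/4-C)t}.
\]
The moment bound~\eqref{eq:ymoment}, whose derivation used only~\eqref{eq:moment}, and~\eqref{eq:balance} give
\[
 \varepsilon:=\Pr(Y\ge t\lambda_*)\le\frac{(Ct)^te^{\Lambda(t)}}{(t\lambda_*)^t}
 \le\frac\kappa m\,e^{(A+C)t}.
\]
Write $h=h(p,p_0)$. The Cauchy--Schwarz inequality gives $\Delta\le h^2+2h\sqrt\varepsilon$, so
\[
 h^2\ge\min\left(\frac\Delta2,\frac{\Delta^2}{16\varepsilon}\right)
 \ge\frac\kappa m\,e^{(A/2-C)t}.
\]
Because $t\ge c\log\log m$, we can fix $A$ so that the right side exceeds $\kappa(\log m)^2/m$ for large $m$. By~\eqref{eq:hell}, $\widehat K$ then exceeds the bound in~\eqref{eq:smallK} with high probability. \qed

\section*{Appendix E: Proof of Theorem~\ref{thm:icl}}

Part (a) corresponds to exposure $T=1$. For an integer $J\ge1$, replace each multiplier $U$ by $U'=\min(\lceil JU\rceil/J,J)$, which takes $J^2$ values. This gives a density $p^{(J)}\in\calP_{K_0J^2}$. The Kullback--Leibler divergence of $\fP(\cdot\,;s)$ from $\fP(\cdot\,;s')$ is at most $(s-s')^2/s'$, and $\E\{(U-U')^2/U'\}\le(1+\E U^2)/J$. By convexity,
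\begin{equation}\label{eq:kl}
 \mathrm{KL}(p_0\,\|\,p^{(J)})\le CT/J.
\end{equation}

\paragraph{Proof of (a).}
Fix a bounded set $\mathcal D$ of points $(y,\xb)$ with $y\ge1$ that has probability $4\xi>0$. Let $\omega(\varepsilon)$ be the supremum of $\pi'_kg'_k(\xb)\fP\{y;\lambda'_k(\xb)\}$ over $(y,\xb)\in\mathcal D$ and over all count components of all fitted models, of any order, with $h^2(p,p_0)\le2\varepsilon$. We claim that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Otherwise there are fitted densities $p_j\to p_0$ in $L^1$, each having a count component whose contribution at some point of $\mathcal D$ exceeds a fixed positive number. The weights of these components are bounded away from zero. Their intercepts are bounded, because $\fP(y;s)\to0$ for $y\ge1$ as $s\to0$ or $s\to\infty$. Along a subsequence, their parameters converge, and $\sum_y|p_j(y,\xb)-p_0(y,\xb)|\to0$ for almost every $\xb$. Fix such an $\xb$, and write $p_j(\cdot,\xb)=f_{G_j}$ and $p_0(\cdot,\xb)=f_{G_0}$. Convergence of the generating functions gives $\int e^{-\theta s}dG_j\to\int e^{-\theta s}dG_0$ for $0\le\theta\le1$, so $G_j\to G_0$ weakly. The measures $G_j$ have atoms whose locations and masses converge to positive limits. This is impossible because $G_0$ has no atom in $(0,\infty)$, and the claim follows.

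The density $g_2(\xb)\fP\{y;\lambda_2(\xb)\}$ belongs to every $\calP_K$, and its logarithm is integrable under $p_0$. Hence, with high probability,
\[
 \ICL(2)\le C_3n,\qquad
 \sum_i\log\{M/\widehat p_K(V_i)\}\le C_3n\quad\text{for all }K,
\]
for some constant $C_3$. The summands are nonnegative. With $\delta=Me^{-C_3/\xi}$, at most $\xi n$ observations can therefore have $\widehat p_K(V_i)<\delta$. With high probability, for every $K$, at least $2\xi n$ observations lie in $\mathcal D$ and have $\widehat p_K(V_i)\ge\delta$.

Fix $\varepsilon>0$, and choose $J$ so that the divergence in~\eqref{eq:kl} is below $\varepsilon$. By the law of large numbers and Lemma~\ref{lem:lr}(b), with high probability $h^2(\widehat p_K,p_0)\le2\varepsilon$ for all $K\ge K_0J^2$. For these $K$, each of the observations just described has $\max_k\widehat z_{ik}\le\omega(\varepsilon)/\delta$, and hence entropy at least $\log\{\delta/\omega(\varepsilon)\}$. Thus
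\[
 \ICL(K)\ge-2n\log M+4\xi n\log\{\delta/\omega(\varepsilon)\}
 \quad\text{for all }K\ge K_0J^2.
\]
For small enough $\varepsilon$, this exceeds $C_3n$. Part (a) follows with $\overline K=K_0J^2$.

\paragraph{Proof of (b).}
The constants in this part do not depend on $T$. Compare $p_0$ with the product of its covariate marginal and a geometric distribution of mean $T$. Gibbs' inequality gives $-\E\log p_0(V_1)\le\log T+C$. Take $J=T$ in~\eqref{eq:kl}, and bound each entropy by the logarithm of the order. For $T\ge2$, with high probability,
\begin{equation}\label{eq:iclup}
 \ICL(K_0T^2)\le Cn\log T.
\end{equation}

On the other hand, $\fP(y;s)\le\exp\{-(\sqrt y-\sqrt s)^2\}$. With $\lambda'_1=0$, every $p\in\calP_K$ therefore satisfies
\[
 -\log p(y,\xb)\ge-\log M+\min_{k\le K}\Bigl\{\sqrt y-\sqrt{\lambda'_k(\xb)}\Bigr\}^2.
\]
The minimum is at most $y$. It is continuous in the parameters on the compact set obtained by allowing infinite intercepts, so the uniform law of large numbers applies to it for fixed $K$ and $T$.

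Let $K\le T/4$. The square roots of the $T$ integers in $[T,2T)$ are at least $1/(3\sqrt T)$ apart. At most $K+T/4\le T/2$ of them lie within $\sqrt T/(24K)$ of some $\sqrt{\lambda'_k(\xb)}$. By Stirling's formula, $\fNB\{y;T\lambda_2(\xb),\alpha_2\}\ge c/T$ for $T\le y<2T$ and for $\xb$ in a fixed bounded set of positive probability. The expectation of the minimum is consequently at least $cT/K^2$. With high probability,
\[
 \ICL(K)\ge n(cT/K^2-C)\quad\text{for all }K\le T/4.
\]
Comparison with~\eqref{eq:iclup} proves (b). \qed

\end{document}
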